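# Sharp Pair Selection from a Single Trace

Claude

*Autonomous unpublished manuscript*

## Abstract

How close to the optimal squared loss can one get by averaging two well-chosen points of a dataset in $\mathbb{R}^d$? Dewasurendra (2026) showed that the worst-case ratio is

$$F(d,2)=1+\max\left\{\frac13,\frac{d-1}{2d}\right\}.$$

We give a simpler proof. If the ratio exceeds $4/3$, the pair costs, shifted by their minimum and normalized row by row, form a stochastic matrix. This matrix has at most $d+1$ positive eigenvalues, so its trace is at most $d+1$. Reading the same trace off the diagonal gives the sharp constant.

The argument works on the dataset as given. It needs no Carathéodory reduction, no antithetic coupling, and no case split on the masses. It also proves the sharp bound for distributions with $m$ atoms. For $d\ge4$, its equality case identifies the regular simplex as the only extremizer, whatever the size of the dataset.

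## 1 Introduction

In data selection, the learning rule is fixed and the training set is optimized. The basic test case is the empirical mean under squared loss (Hanneke et al., 2025a).

For a finite multiset $D=\{z_1,\dots,z_N\}$ in $\mathbb{R}^d$, put

$$L_D(h)=\frac1N\sum_{i=1}^N\|h-z_i\|^2,\qquad L_D^*=\min_h L_D(h).$$

A selector chooses $n$ points of $D$, possibly with repetition, and the learner outputs their average. The best achievable loss and its worst-case ratio are

$$L_D^*(n)=\min_{y_1,\dots,y_n\in D}L_D\Big(\frac1n\sum_{j=1}^n y_j\Big),\qquad F(d,n)=\sup_{D\subset\mathbb{R}^d}\frac{L_D^*(n)}{L_D^*},$$

where $0/0$ is read as one.

Hanneke et al. (2025a) showed that $F(1,n)=2n/(2n-1)$. They then asked for the values in higher dimensions and recorded $F(2,2)=4/3$ (Hanneke et al., 2025b). Dewasurendra (2026) answered the question for $n=2$. We reprove that result.

**Theorem 1 (Pair-selection factor; Dewasurendra, 2026).** *For all $d\ge1$,*

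$$F(d,2)=1+\max\left\{\frac13,\frac{d-1}{2d}\right\}.\tag{1}$$

The factor stays at $4/3$ through dimension three and then increases toward $3/2$. Two known examples give the lower bound, so the difficulty lies in the upper bound. We prove it for arbitrary masses.

**Theorem 2 (Weighted form).** *Let $d\ge1$. Let $x_1,\dots,x_N\in\mathbb{R}^d$, not necessarily distinct, carry masses $p_i>0$ with $\sum_ip_i=1$ and $\sum_ip_ix_i=0$. Put*

$$V=\sum_ip_i\|x_i\|^2,\qquad c=\min_{i,j}\left\|\frac{x_i+x_j}{2}\right\|^2,$$

*where $i=j$ is allowed. Then*

$$c\le\max\left\{\frac13,\frac{d-1}{2d}\right\}V.\tag{2}$$

*For each $d$, equality holds for some distribution with $V>0$ and at most $d+1$ atoms.*

A centered distribution with at most $m\ge2$ atoms in a real Hilbert space spans at most $m-1$ dimensions. Taking $d=m-1$ therefore gives Dewasurendra's atomic theorem as well, including the optimality of its constant $\max\{1/3,(m-2)/(2(m-1))\}$.

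The earlier proof first reduces the support to $d+1$ points. It then designs two distributions over pairs, one for each range of the largest mass, and computes their second moments. We replace these steps by two estimates for the trace of one matrix.

## 2 Risk and Centering

Let $\mu$ be the mean of $D$. Expanding the square gives

$$L_D(h)=L_D^*+\|h-\mu\|^2.$$

With $x_i=z_i-\mu$ and $p_i=1/N$, the quantities in Theorem 2 satisfy

$$L_D^*=V,\qquad L_D^*(2)=V+c.\tag{3}$$

Hence (2) gives the upper bound in Theorem 1.

## 3 The Trace Certificate

We prove (2). There is nothing to show if $c\le V/3$, so assume that $\delta=3c-V$ is positive. By the definition of $c$, the symmetric matrix

$$K_{ij}=\|x_i+x_j\|^2-4c$$

has nonnegative entries. Since $\sum_jp_jx_j=0$, its row averages $r_i=\sum_jp_jK_{ij}$ satisfy

$$r_i=\|x_i\|^2+V-4c,\qquad K_{ii}=4(r_i+\delta),\qquad \sum_ip_ir_i=2(V-2c).\tag{4}$$

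From $r_i\ge0$ we get $K_{ii}>0$, and hence $r_i\ge p_iK_{ii}>0$. Thus $V-2c>0$, and

$$P_{ij}=\frac{p_jK_{ij}}{r_i}$$

defines a stochastic matrix: its entries are nonnegative and each row sums to one.

### 3.1 The diagonal

By (4) and the arithmetic–harmonic mean inequality $\sum_ip_i/r_i\ge1/\sum_ip_ir_i$,

$$\operatorname{tr}P=4+4\delta\sum_i\frac{p_i}{r_i}\ \ge\ 4+\frac{2(3c-V)}{V-2c}=\frac{2(V-c)}{V-2c}.\tag{5}$$

### 3.2 The eigenvalues

**Lemma 3 (Trace bound).** $\operatorname{tr}P\le d+1$.

*Proof.* Conjugating $P$ by $\operatorname{diag}(\sqrt{p_ir_i})$ gives the symmetric matrix $WKW$, where $W=\operatorname{diag}(\sqrt{p_i/r_i})$. The eigenvalues of $P$ are therefore real. They are at most one, since $\|Pf\|_\infty\le\|f\|_\infty$ for every $f$.

The expansion $K_{ij}=\|x_i\|^2+\|x_j\|^2-4c+2\langle x_i,x_j\rangle$ shows that

$$u^\top Ku=0\qquad\text{whenever}\qquad\sum_iu_i=0\ \text{ and }\ \sum_iu_ix_i=0.$$

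Substituting $u=Wv$, we see that the quadratic form of $WKW$ vanishes on a subspace of codimension at most $d+1$. The span of the eigenvectors with positive eigenvalues meets this subspace only at zero. So at most $d+1$ eigenvalues are positive, counted with multiplicity, and each is at most one. □

Inequality (5) and Lemma 3 give $2(V-c)\le(d+1)(V-2c)$, that is,

$$c\le\frac{d-1}{2d}\,V.$$

This proves (2).

## 4 Sharpness and Extremizers

The first example below is due to Hanneke et al. (2025a), up to an affine change of variable. The second is the one used by Dewasurendra (2026).

**A rare point.** Place the multiset $\{-1,-1,-1,3\}$ on a line in $\mathbb{R}^d$. It is centered and has $V=3$. The available midpoints are $-1$, $1$, and $3$, so $c/V=1/3$.

**A regular simplex.** Take the standard basis of $\mathbb{R}^{d+1}$, with mean $\mu$. Its affine hull is isometric to $\mathbb{R}^d$, and every point $h$ of that hull satisfies $\|h-\mu\|^2=\|h\|^2-1/(d+1)$. Hence

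$$V=1-\frac1{d+1},\qquad c=\frac12-\frac1{d+1},\qquad\frac cV=\frac{d-1}{2d}.$$

Both examples are datasets with at most $d+1$ distinct points. By (3), this completes the proofs of Theorems 1 and 2.

The trace argument also determines the equality case. Dewasurendra (2026, Proposition 7) proved the following statement for exactly $d+1$ atoms. Here the support may have any finite size.

**Proposition 4 (Uniqueness on any finite support).** *Suppose that $d\ge4$, $V>0$, and equality holds in (2). Then the distribution is uniform on the vertices of a regular $d$-simplex.*

*Proof.* We have $c>V/3$, so Section 3 applies, with equality in both (5) and Lemma 3. Equality in (5) makes all $r_i$ equal, so $\|x_i\|^2=V$ for every $i$. Equality in Lemma 3 gives $d+1$ independent solutions of $Pf=f$.

Join $i$ and $j$ when $K_{ij}>0$. A solution of $Pf=f$ is constant on each connected component, because its maximum there propagates to all neighbors. Hence there are at least $d+1$ components. Points in different components have inner product $2c-V=-V/d$.

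Choose $y_0,\dots,y_d$ from different components. They form a regular simplex, and expanding $\|\sum_ky_k\|^2$ shows that they sum to zero. Any $x_i$ has inner product $-V/d$ with at least $d$ of them. It therefore has inner product $V$ with the remaining one, and equals it. The total mass at each vertex is $1/(d+1)$, by uniqueness of the barycentric coordinates of the origin. □

## 5 Consequences

For the atomic theorem, even the eigenvalue count is unnecessary. With at most $m$ atoms, $P$ has at most $m$ diagonal entries, each at most one. Thus $\operatorname{tr}P\le m$, and (5) gives $c\le\frac{m-2}{2(m-1)}V$ whenever $c>V/3$.

The individual diagonal entries recover the mass-dependent upper bounds of Dewasurendra (2026). When $\delta>0$, the inequality $P_{ii}\le1$ reads

$$(1-4p_i)(r_i+\delta)\ge\delta.\tag{6}$$

This forces every $p_i<1/4$. Consequently, a single mass of at least $1/4$ implies $c\le V/3$.

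If all masses are below $1/4$, put $S=\sum_ip_i/(1-4p_i)$. Dividing (6) by $1-4p_i$ and averaging with weights $p_i$ gives $V-c\ge(3c-V)S$, or

$$c\le\frac{1+S}{1+3S}\,V.\tag{7}$$

This also holds when $\delta\le0$, since the coefficient exceeds $1/3$.

## 6 Relation to Couplings and Trace Bounds

The closest work is Dewasurendra (2026), which contains the only earlier proof of Theorem 1 for all $d$ that we know. Its support reduction is the variance-nonincreasing Carathéodory theorem of Hanneke et al. (2025a). It then uses a star coupling when some mass is at least $1/4$, and an explicitly weighted complete-graph coupling otherwise.

Our proof shares two ingredients with it. The cancellation of cross terms in (4) is the one behind the star coupling, and both proofs use a scalar convexity inequality. The reduction, both couplings, and their normalization and second-moment identities are no longer needed. The one added tool is the diagonalization of a symmetric matrix.

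Lemma 3 adapts a classical idea. Fan and Hoffman (1954) showed that a square matrix $A$ without zero rows has rank at least $\sum_i\big(|A_{ii}|/\sum_j|A_{ij}|\big)$. Since $K$ has rank at most $d+2$, their inequality gives $\operatorname{tr}P\le d+2$. Counting only positive eigenvalues saves the unit needed for the sharp constant. Traces and eigenvalue counts of shifted squared-distance matrices are also used in discrete geometry, for example by Polyanskii (2017) for almost-equidistant sets.

Two neighboring problems have sharp answers for every budget. Tinarrage (2026) treats equal-weight averages with the error measured against an enclosing radius. Zhang (2026) measures the error against the variance but allows arbitrary convex weights on the selected points. Theorem 2 requires equal weights and the variance normalization together.

Borodow (2026) summarizes further work on $F(d,n)$ by Huang, Dewasurendra, Qin, Zheng, and Mishra. It includes the value $2n/(2n-1)$ for $d\le3$ and asymptotics for large $n$. We know these results only through that summary and have not compared their proofs with ours.

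## 7 Discussion

The trace explains where the two branches of (1) meet. Excess risk above $1/3$ makes $\operatorname{tr}P$ larger than four, which Lemma 3 rules out for $d\le3$. In higher dimensions, the trace can reach $d+1$. It does so at the regular simplex, where $P$ is the identity.

The method depends on the fact that pair costs form a matrix. For a budget $n\ge3$, the costs form a symmetric tensor of order $n$. We do not know whether a suitable contraction of this tensor has an equally sharp trace bound.
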